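# Scheduling Weighted Packets in Bounded Queues When Only the Order of Deadlines Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted packets with deadlines arrive one at a time at $m$ queues of capacity $b$, and one packet is sent per step. Constant competitive ratios are known when the deadlines are revealed. They are also known when only the order of the deadlines is revealed, provided the queues are unbounded. We study bounded queues when only the order is revealed.

For one queue, the best ratio lies between $W(b)$ and $W(b)+2+o(1)$, where $W(b)=\ln b-\ln\ln b+o(1)$ is the Lambert function. The upper bound is deterministic, and the lower bound allows randomization. For $m$ queues and any fixed $b$, the best deterministic ratio is $m^{(b+1)/(b^2+b+1)}$ up to a factor $O(\log^2 m)$. The best randomized ratio against an oblivious adversary is only $\Theta(\log(mb+1))$.

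The logarithm also appears for one queue with exactly known deadlines, if the link carries an unpredictable number of packets between $1$ and $K$ per step. The best ratio is then $(1+o(1))\ln\min\{b,K\}$ as $\min\{b,K\}\to\infty$.

## 1 Introduction

A router with a finite queue must decide which packet to send and which packets to keep. Whether a packet is worth keeping depends on how many transmissions remain before it expires. A router may know which of two packets is more urgent without knowing this number, for example because the link rate varies.

Li [10] introduced the *finite queue model*, in which deadlines are known, and gave a deterministic $3$-competitive and a randomized $2.618$-competitive algorithm. The abstract of [10] also announces the same ratios for a relaxed model, in which an order on the packets replaces the deadlines. The body of that preprint does not define this model. We use its standard formalization, the dynamic queue of Bienkowski et al. [4], with a capacity constraint added. Under this reading, no algorithm has a ratio independent of the capacity. We determine how the ratio grows, both for one queue and for the multi-buffer switch of Azar and Levy [2].

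An algorithm is *$R$-competitive* if, for some constant $\alpha$, every input satisfies $\mathrm{OPT}\le R\cdot\mathbf E[\mathrm{ALG}]+\alpha$. It is *strictly* $R$-competitive if $\alpha=0$. The input does not depend on the algorithm's random choices.

### 1.1 Problem setting.

There are $m$ queues, each of capacity $b$, and we write $B=mb$. A packet $p$ has a weight $w_p>0$, an arrival step $r_p$, a deadline $d_p\ge r_p$, and a designated queue. Each step has three parts.

1. Packets whose deadlines have passed disappear.
2. New packets arrive one at a time, as in [10]. After each arrival, the algorithm drops packets of its choice so that no queue holds more than $b$. Dropped packets are lost.
3. At most one stored packet is sent, and its weight is gained.

In the *relaxed model*, deadlines are hidden until they pass. The algorithm sees only the position of each new packet in a linear order $\prec$ such that $p\prec q$ implies $d_p\le d_q$. We then call $q$ *later* than $p$. Sections 2–4 use this model.

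We write ADV for an optimal offline schedule that stores only packets it will send. If ADV sends $g$ in step $s_g$, we call $g$ *pending* in steps $r_g,\dots,s_g$. At most $b$ packets of each queue are pending in any step. The function $W$ is defined by $W(x)e^{W(x)}=x$.

### 1.2 Related work.

The model with known deadlines and an unbounded queue is due to Hajek [8] and Kesselman et al. [9]. Veselý et al. [12] showed that its deterministic ratio is the golden ratio. For one bounded queue with known deadlines, Fung [7] improved the bounds of [10] to $2$. For several bounded queues, Azar and Levy [2] obtained $9.82$, and Li [11] obtained a ratio below $4.74$.

When only the order is known and storage is unbounded, sending the heaviest packet is $2$-competitive. Bienkowski et al. [4] proved a deterministic lower bound of $1.63$ and an upper bound below $1.9$. We know of no earlier proved bounds specific to their model with bounded storage.

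Several of our tools have earlier sources.

- Our first algorithm exchanges the roles of weight and deadline in the provisional schedules of [7, 10]. Keeping the latest item at each geometric scale also resembles sliding-window sketches [5].
- The calculation in Theorem 2 is of the kind used for one-way trading [6].
- The moving markers in Theorem 4 adapt the bisection attack on sampling of Ben-Eliezer and Yogev [3].
- Section 4 is a form of classify-and-randomly-select [1].

### 1.3 Our contributions.

Let $\eta_b=(b+1)/(b^2+b+1)$, so $\eta_1=2/3$, $\eta_2=3/7$ and $\eta_3=4/13$. Let $N=\min\{b,K\}$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Relaxed, one queue (Section 2) | $W(b)$ | $W(b)+2+o(1)$ |
| Relaxed, $m$ queues, deterministic, $b$ fixed (Section 3) | $\Omega(m^{\eta_b})$ | $O(m^{\eta_b}\log^2m)$ |
| Relaxed, $m$ queues, randomized (Sections 2 and 4) | $W(B)$ | $(4+3/B)\ln(B+1)$ |
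| Known deadlines, one queue, rate varying in $\{1,\dots,K\}$ (Section 5) | $\ln N-2\ln\ln N-O(1)$ | $\ln N+\ln\ln N+O(1)$ |

In the first and last rows, the upper bounds are deterministic and the lower bounds allow randomization. Since $W(61)>3$, neither ratio announced in [10] is attainable in the relaxed model, as defined here, once $b\ge61$.

## 2 Algorithm VV and Its Analysis

VV stands for "Virtual Values".

### 2.1 Intuitions of designing VV.

**Example 1.** One queue receives $b$ packets of weight $1$ and $b$ later packets of weight $1/\sqrt b$. Keeping the heaviest packets loses a factor $\sqrt b$ if they expire after one step. Keeping the latest packets loses the same factor if nothing expires. □

So the queue must be shared among weight scales. VV keeps one packet at each point of a geometric scale, and makes that packet as late as possible. It then pays for a thin slice of every earlier packet that competed with it.

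### 2.2 Algorithm VV.

Fix $\rho=1+\delta>1$. Each queue has a *level* for every integer $i$, holding at most one packet. A packet at level $i$ has *virtual value* $\rho^i$.

**Algorithm 1: VV.**

1. A new packet $p$ visits level $\lfloor\log_\rho w_p\rfloor$ of its queue.
2. A packet visiting an empty level stays there. If the level is occupied, the later of the two packets stays, and the other visits the next lower level. Repeat until an empty level is reached.
3. If the queue now has $b+1$ packets, drop the one at the lowest level.
4. After all arrivals of the step, send a packet of largest virtual value among all queues.

Let $H_t$ be the virtual value sent in step $t$, or $0$ if nothing is sent. VV gains at least $\sum_tH_t$.

**Remark 1.** The occupant of a level is replaced only by a later packet. A level becomes empty only when its occupant is sent, is dropped, or expires.

**Remark 2.** A packet dropped in step $t$ has virtual value at most $\rho^{-b}H_t$. Indeed, $b$ higher levels are occupied, and arrivals never lower the highest occupied level.

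### 2.3 Analysis of VV.

**Theorem 1.** *In the relaxed model, VV is strictly $(b\delta+\rho+1+B\rho^{1-b})$-competitive. If $m=1$, $b\ge2$, and $\delta(1+\delta)^{b-1}=1$, then VV is strictly competitive with ratio*
$$\frac{b\delta+\delta+2}{1-\delta}=W(b)+2+o(1).$$

*Proof.* Consider a packet $g$ of ADV. Write $r=r_g$, $s=s_g$ and $k=\lfloor\log_\rho w_g\rfloor$. For each integer $i\le k$, give $g$ a *slice* $i$ of size $\delta\rho^i$. The slices add up to $\rho^{k+1}>w_g$.

Let $l$ be the lowest level that $g$ visits up to step $s$. It visits every level $i\in[l,k]$, and just after this visit the level holds a packet $\succeq g$. Such a packet is still alive in step $s$. By Remark 1, every slice $i$ can be assigned one of the following types.

- **(a)** $i\ge l$, and the occupant of level $i$ in $g$'s queue is sent in a step $t\in[r,s)$.
- **(b)** The occupant of level $\max\{i,l\}$ in $g$'s queue is dropped in a step of $[r,s]$.
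- **(c)** Level $\max\{i,l\}$ in $g$'s queue is occupied after the arrivals of step $s$.
- **(d)** $i<l$, and VV sends $g$ itself in a step $t<s$.

We charge the slices to steps.

A slice of type (a) has size $\delta H_t$, and we charge it to $t$. Each packet has at most one such slice per step. It must be pending in that step and belong to the queue being served. So step $t$ receives at most $b\delta H_t$.

Let $t^*$ maximize $H_t$ over $[r,s]$. By Remark 2, the slices of type (b) satisfy $\rho^i\le\rho^{-b}H_{t^*}$. They total at most $\rho^{1-b}H_{t^*}$, and we charge them to $t^*$. At most $B$ packets charge one step in this way.

The slices of type (c) satisfy $\rho^i\le H_s$. They total at most $\rho H_s$, and we charge them to $s$. The slices of type (d) total at most $\rho^l=H_t$, and we charge them to $t$. Each step receives each of these two charges from at most one packet. Adding the four types proves the first claim.

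For the second claim, we have $\rho^{1-b}=\delta<1$. If $g$ makes a charge of type (a) to its step $t^*$, then $H_{t^*}\le w_g$. In that case we waive its charge of type (b), which is at most $\delta w_g$. Now each pending packet charges step $t$ at most $\delta H_t$ under (a) and (b) together. Hence
$$(1-\delta)\,\mathrm{OPT}\le(b\delta+\rho+1)\sum_tH_t .$$

Finally, $(b-1)\ln(1+\delta)=\ln(1/\delta)$ gives $\delta=O(\ln b/b)$. So $y=b\delta$ satisfies $y+\ln y=\ln b+o(1)$, which means $y=W(b)+o(1)$. ∎

**Theorem 2.** *In the relaxed model, every randomized $R$-competitive algorithm has $R\ge W(B)$.*

*Proof.* Fix $X>1$, $M>0$ and an integer $k\ge1$, and put $q=X^{-1/k}$. In step 1, for $j=0,\dots,k$, every queue receives $b$ packets of weight $Mq^j$. These form *class* $j$, and higher classes are later. Let $n_j$ be the expected number of class-$j$ packets stored after the arrivals. Then $\sum_jn_j\le B$.

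In input $I_j$, the classes below $j$ have deadline $1$ and the others have deadline $B+1$. These inputs look the same during step 1. On $I_j$, the optimum is at least $BMq^j$. The algorithm gains at most $M$ in step 1, and afterwards it can send only classes $i\ge j$. Therefore
$$Bq^j\le R\Big(1+\sum_{i\ge j}n_iq^i\Big)+\frac{\alpha}{M}.\tag{1}$$

Multiply (1) by $y_j$, where $y_0=1$ and $y_j=q^{-j}-q^{1-j}$ for $j\ge1$, and sum over $j$. Since $\sum_{j\le i}y_j=q^{-i}$, we get
$$B\big(1+k(1-q)\big)\le R(X+B)+X\alpha/M.\tag{2}$$
Letting $M\to\infty$ and then $k\to\infty$ gives $R\ge B(1+\ln X)/(B+X)$. For $X=e^{W(B)}=B/W(B)$, the right side equals $W(B)$. ∎

**Corollary 1.** *For one queue in the relaxed model, online capacity $\Theta(b\log b)$ is necessary and sufficient for ratio $3$ against an offline queue of capacity $b$.*

*Proof.* Let the online capacity be $b'$. Remark 2 then holds with $b'$, so VV has ratio $b\delta+\rho+1+b\rho^{1-b'}$. This is at most $3$ for $\delta=1/(4b)$ and a suitable $b'=O(b\log b)$. Conversely, (2) becomes $b(1+\ln X)\le3(X+b')$ in the limit. Take $X=b/3$. ∎

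## 3 Algorithm TG and Its Analysis

In this section $m\ge2$, and the constants in $O(\cdot)$ may depend on $b$. TG stands for "Two Grids".

### 3.1 Intuitions of designing TG.

A small queue can represent only $b$ weight scales. It uses them best if they are placed just below the current maximum weight. But when the maximum rises, the old packets are still needed to pay for those they displaced.

TG therefore lets most queues use a grid that is finer than the target ratio requires. When the maximum rises, this slack lets it discard all but a small fraction of the stored packets. A queue holding a survivor switches to a coarse grid that passes through the survivor's virtual value. Coarse queues can overflow, but there are few of them.

### 3.2 Algorithm TG.

Let $z\ge2$ be the least power of two with $z^{b^2+b+1}\ge m$. Put
$$\gamma=z^b,\qquad\rho=z^{b+1},\qquad k=\rho^b,\qquad L=\log_2(\rho\gamma^b).$$
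Then $\rho=O(m^{\eta_b})$, $L=O(\log m)$, and
$$m\le kz=\rho\gamma^b,\qquad z\gamma=\rho.\tag{3}$$

Time is divided into *blocks* of $B$ steps. TG maintains a *scale* $H$ exceeding every stored weight. Each queue is either *fine* or *coarse*. A fine queue has the grid $\{H\gamma^{-1},\dots,H\gamma^{-b}\}$. A coarse queue has a grid $\{v\rho^i:i\in\mathbb Z\}$ for some $v$. Every stored packet has a virtual value in its queue's grid, except for at most one packet, called the *leader*.

**Algorithm 2: Reorganize($\ell$).**

1. Discard the previous leader if it is still stored. *Clear* the queue of $\ell$, leaving only $\ell$. Make $\ell$ the leader, with no virtual value.
2. The $b$ values of the fine grid take turns cyclically. In its turn, a value picks the latest packet with that value in a fine queue from which nothing has been picked yet, if there is one. When no more picks are possible, discard the unpicked packets of fine queues, except the leader.
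3. Set $H$ to the power of two with $H/2\le w_\ell<H$. Discard all packets of virtual value below $H/(\rho\gamma^b)$. For every other virtual value, keep only the $k$ latest packets with that value.
4. Every queue holding a packet with a virtual value $v$ becomes coarse, with grid $\{v\rho^i\}$. All other queues become fine.

Line 4 is well defined, because a formerly fine queue has at most one packet left, and a formerly coarse queue keeps its grid.

**Algorithm 3: TG.**

1. In the first step of a block, after expired packets disappear, call Reorganize on a heaviest stored packet. If nothing is stored, set $H=0$.
2. When a packet $p$ arrives, apply the first rule that fits.
   - If $w_p\ge H$, call Reorganize($p$).
   - If $w_p<H\gamma^{-b}$, or if $p$'s queue holds the leader, reject $p$.
   - Round $w_p$ down to the grid of its queue to get its virtual value, and add $p$. If two packets of the queue have the same virtual value, keep the later one. If $b+1$ packets remain, drop the one of smallest virtual value. We call this last event an *overflow*.
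3. Send the leader if there is one. Otherwise send a packet of largest virtual value.

A *phase* lasts from one reorganization to the next. Let $V_t$ be the weight sent in step $t$.

**Remark 3.** During a phase, all virtual values are among the $L$ powers of two in $[H/(\rho\gamma^b),H)$. Hence at most $Lk$ queues are coarse. Only coarse queues overflow.

**Remark 4.** The scales of the phases begun in one block increase strictly, and the block's last leader is sent. So these scales add up to at most four times the block's gain.

**Remark 5.** $V_t$ is at least every virtual value present in step $t$ after the expirations. If the step contains a reorganization, this holds because $V_t\ge H/2$ for the final scale $H$. Otherwise it holds because arrivals do not lower the largest virtual value.

### 3.3 Analysis of TG.

**Theorem 3.** *For each fixed $b$, TG is strictly $O(m^{\eta_b}\log^2m)$-competitive in the relaxed model.*

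*Proof.* We *pay* the full weight of every packet of ADV, no later than the moment ADV sends it. We will show that the payments total $O(\rho L^2)\sum_tV_t$.

A packet of ADV that receives a virtual value $\theta$ on arrival joins a *group*, even if TG discards it at once. The group is determined by the phase, by $\theta$, and by whether the queue is fine or coarse. Members of a fine group weigh less than $\gamma\theta$, and members of a coarse group weigh less than $\rho\theta$. A group is *open* during its phase and *closed* afterwards.

Give a fine group the *rate* $c=2b^2z$, and a coarse group the rate $c=bL$. Unpaid packets are in ADV's queues. So by (3) and Remark 3, a group never has more than $ck$ unpaid members.

We maintain two invariants for every unpaid member $g$ of a group with value $\theta$.

- **$I_1$.** If the group is open, then TG stores in $g$'s queue a packet $\succeq g$ of virtual value $\theta$.
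- **$I_2$.** If the group is closed, then it has at most $c\cdot n_\theta(g)$ unpaid members $\succeq g$. Here $n_\theta(g)$ counts the packets $\succeq g$ of virtual value $\theta$ in TG's coarse queues.

In either case, TG stores a packet of virtual value $\theta>w_g/\rho$.

**Payments.** Say that a packet with a virtual value is *spent* when it is sent, or when its queue is cleared. This includes a stored packet that becomes the leader. The following rules apply to the unpaid packets in ADV's queues.

- **P1.** After each arrival or reorganization, pay all packets lighter than $H\gamma^{-b}$.
- **P2.** Pay a packet that becomes the leader on arrival, or that arrives at the leader's queue.
- **P3.** When a packet of value $\theta$ is spent, pay the members of open groups with value $\theta$ in its queue. Also pay the $c$ latest unpaid members of each closed group with value $\theta$.
- **P4.** When an overflow drops a packet of value $\theta$, pay all members of all groups with value $\theta$.
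- **P5.** After line 1 of Reorganize, pay the $b^2$ latest unpaid members of each fine group that is closing.
- **P6.** Pay a packet when ADV sends it. We let ADV send just before TG does.
- **P7.** At the end of a block, pay all packets that arrived before that block.

If a group has fewer unpaid members than a rule asks for, we pay all of them.

**The invariants hold.** An arriving packet of ADV that joins no group is paid by P1 or P2. One that joins a group satisfies $I_1$, unless P4 pays it.

Replacing a packet by a later one of the same value harms neither invariant. Expirations are also harmless, since an expired packet precedes every unpaid packet. P4 covers overflows. Spending a packet lowers $n_\theta(g)$ by at most one. If a member $g$ of a closed group is still unpaid after P3, then $c$ later members have just been paid, so $I_2$ survives. P3 also preserves $I_1$.

It remains to check lines 2–4 of Reorganize. If $\theta<H/(\rho\gamma^b)$ for the new scale $H$, then P1 pays the whole group. For other values, keeping only the $k$ latest packets replaces a count $n$ by $\min\{n,k\}$. This is harmless, because a group has at most $ck$ unpaid members. So it suffices to check the counts just before this trimming, including the picked packets, whose queues are about to become coarse.

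- For a group that was already closed, line 2 removes no counted packet.
- For a closing coarse group with $u$ unpaid members $\succeq g$, these members lie in at least $u/b$ queues. So $I_1$ gives $n_\theta(g)\ge u/b$.
- For a closing fine group, let $g$ remain unpaid after P5. Before P5 there were $u>b^2$ unpaid members $\succeq g$. By $I_1$, some $n\ge u/b\ge b$ fine queues hold a packet $\succeq g$ of value $\theta$. Fewer than $ib$ picks precede the $i$-th turn of $\theta$. Hence $\theta$ picks at least $\lfloor n/b\rfloor\ge u/(2b^2)$ packets $\succeq g$.

Thus $I_2$ holds in all three cases.

**The total cost.** At most $2B$ packets are pending at some time in a given block. If $H^*$ is the block's largest scale, P1 costs at most $2BH^*\gamma^{-b}\le2b\rho H^*$ in that block, by (3). For a phase of scale $H$, P2 costs at most $bH$, and P5 costs at most $b^3H$ when its groups close. By Remark 4, these three rules cost $O(\rho)\sum_tV_t$.

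By the invariants and Remark 5, a packet $g$ that is unpaid after the arrivals of step $t$ has $w_g\le\rho V_t$. So P6 costs at most $\rho V_t$ per step. A packet paid by P7 satisfies this inequality in all $B$ steps of the block, and there are at most $B$ such packets. So P7 costs at most $\rho$ times the block's gain.

A value $\theta$ can be assigned under only $L$ different scales. By P7, unpaid packets come from the current block or the previous one. Hence, during a block, at most $2L$ fine and $2L$ coarse groups with value $\theta$ have unpaid members. Spending a packet of value $\theta$ therefore costs at most
$$b\rho\theta+2L\,(2b^2z\cdot\gamma\theta+bL\cdot\rho\theta)=O(\rho L^2)\,\theta .$$
A sent packet has $\theta\le V_t$. The values in a cleared queue are distinct powers of two below the new scale $H$, so they add up to at most $H$. By Remark 4, P3 costs $O(\rho L^2)\sum_tV_t$.

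Finally, an overflow in step $t$ drops a value $\theta\le\rho^{-b}V_t=V_t/k$. The members of fine groups paid by P4 in this step weigh at most $bm\gamma V_t/k\le b\rho V_t$ in total. For each such $\theta$, the members of coarse groups lie in at most $2L\cdot Lk$ queues, so they weigh at most $2bL^2k\rho\theta$. Summing over the powers of two $\theta\le V_t/k$ gives at most $4bL^2\rho V_t$. ∎

The exponent in Theorem 3 cannot be improved.

**Theorem 4.** *For all $m$ and $b$, every deterministic $R$-competitive algorithm in the relaxed model has $R>m^{\eta_b}/(8(b+1))$.*

*Proof.* Put $D=8(b+1)R\ge16$, and suppose that $D\le m^{\eta_b}$. In this proof let $\gamma=(m/D)^{1/b}$. The supposition is equivalent to $\gamma^{b+1}\ge D^b$, which implies $\gamma\ge2$. Choose the unit of weight so large that $\alpha\le R$.

All packets arrive in step 1. We build the input by simulating the algorithm. A *marker* $x$ is a position in the order $\prec$. At any moment, let $G(x)$ be the total weight that the algorithm stores after $x$. Let $F(x)$ be the largest weight of a set of released packets after $x$ with at most one packet per queue. If all weights so far are at most $a$, where $a\ge1$, then
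$$F(x)\le R\,\big(2a+G(x)\big).\tag{4}$$
Indeed, we could end the input now, with deadline $1$ before $x$ and deadline $m+1$ after $x$. The algorithm would then gain at most $a+G(x)$.

A *round* takes a set of queues and weights $u_1>\dots>u_r$. It creates adjacent markers $x_1\prec\dots\prec x_r$ and treats the queues one by one. The current queue receives $r$ packets, with weight $u_j$ placed at $x_j$. If this packet is not stored after these $r$ arrivals, we say that the queue *misses* $u_j$, and we put $x_j$ just before the packet. Otherwise we put $x_j$ just after it. At the end, the round's packets of weight $u_j$ after $x_j$ are exactly the missed ones, and its heavier packets all precede $x_j$.

*First stage.* Run a round on all queues with the $b+1$ weights $1,\gamma^{-1},\dots,\gamma^{-b}$. Every queue misses some weight, so one weight $u$ is missed by at least $m/(b+1)$ queues. Let $x$ be its marker, and put
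$$a=mu/D\ge1,\qquad v=u/\gamma .$$
Then $F(x)\ge8Ra$ and $a=\gamma^{b+1}v\ge D^bv$.

All further packets will precede $x$ and weigh at most $a$. By (4), $G(x)\ge6a$ from now on. Call a queue a *holder* if it stores a packet after $x$. A holder stores weight at most $v(1+\gamma^{-1}+\cdots)\le2v$ there. So the current number $n$ of holders always satisfies $nv\ge a$. In particular, $n\ge1$.

*Second stage.* Run a round on the $n$ current holders with the $b$ weights $D^bv,\dots,Dv$. Place its markers just before $x$, after all packets that precede $x$. If fewer than $n/2$ holders remain, repeat with those that do. Since there is always a holder, some round ends with at least half of its $n$ holders remaining.

Each remaining holder kept an old packet throughout this round, so it missed one of the $b$ new weights. Hence some weight $D^iv$ was missed by at least $n/(2b)$ queues. Its marker $y$ satisfies $F(y)\ge nD^iv/(2b)$, while
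$$2a+G(y)\le2nv+2nv+nv\sum_{j=1}^{i-1}D^j\le4nD^{i-1}v .$$
Now (4) gives $D\le8bR$, a contradiction. ∎

## 4 Algorithm RV and Its Analysis

RV stands for "Random Values". It removes the polynomial dependence on $m$.

### 4.1 Algorithm RV.

**Algorithm 4: RV.**

1. Put $\Lambda=B+1$, and draw $\xi$ uniformly from $[0,1)$ once.
2. Give each packet $p$ the value $v_p$, the largest number $\Lambda^{i+\xi}\le w_p$ with $i\in\mathbb Z$.
3. Each queue keeps its $b$ packets of largest value, preferring later packets among equal values.
4. In each step, send a packet of largest value.

### 4.2 Analysis of RV.

**Theorem 5.** *In the relaxed model, RV is strictly $(4+3/B)\ln(B+1)$-competitive against an oblivious adversary.*

*Proof.* Fix $\xi$, and let $H_t$ be the value sent in step $t$, or $0$ if nothing is sent. No packet alive in RV's queues during step $t$ has a larger value. For each packet $g$ of ADV, charge $v_g$ by the first rule that applies.

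1. If $H_t>v_g$ in a step $t$ in which $g$ is pending, charge $v_g\le H_t/\Lambda$ to $t$.
2. If $H_{s_g}=v_g$, charge $v_g$ to $s_g$.
3. If RV sends $g$, charge $v_g$ to that step.
4. Otherwise, RV dropped $g$ before step $s_g$. At that moment its queue held $b$ later packets of value $v_g$. While $g$ is pending, no such packet expires, and one is dropped only if $b$ others remain. None is left in step $s_g$, since $H_{s_g}<v_g$. So RV sent at least $b$ of them while $g$ was pending. Charge $v_g/b$ to each of $b$ such steps.

Step $t$ receives at most $BH_t/\Lambda$ under rule 1, and at most $H_t$ under each other rule. Thus $\sum_gv_g\le(3+B/\Lambda)\,\mathrm{ALG}$.

Since $\log_\Lambda(w_g/v_g)$ is uniform on $[0,1)$, we have $\mathbf E[v_g]=w_g(1-1/\Lambda)/\ln\Lambda$. Taking expectations gives the claim. ∎

## 5 Known Deadlines on a Link of Variable Rate

Now there is one queue, and each deadline is revealed on arrival. In step $t$ the link can carry $k_t\in\{1,\dots,K\}$ packets. The algorithm knows $K$, but learns $k_t$ only in step $t$.

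Split each step into $k_t$ *slots*, and put all its arrivals in the first slot. This yields an input of the relaxed model, so the algorithms for that model apply. In particular, sending the heaviest packet is $2$-competitive if the queue is unbounded.

**Theorem 6.** *Let $N=\min\{b,K\}$ be sufficiently large. In this model, every randomized algorithm has ratio at least $\ln N-2\ln\ln N-O(1)$. There is a deterministic algorithm with ratio at most $\ln N+\ln\ln N+O(1)$.*

*Proof of the lower bound.* Put $\tau=\lceil b/K\rceil\le2b/N$ and $q=1-1/\ln N$. Let $k$ be the largest integer with $q^{-k}\le N/\ln^2N$. Use the classes of Theorem 2, and give class $j$ the deadline $(j+2)\tau$. In input $I_j$, the rate is $1$ through step $(j+1)\tau$ and $K$ afterwards.

The optimum sends all of class $j$. Classes below $j$ can be sent only at rate $1$, so they contribute at most $MA$, where
$$A=\tau+\frac{\tau}{1-q}\le2\tau\ln N .$$
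Thus (1) holds with $A$ in place of the term $1$. The same summation gives
$$b\big(1+k(1-q)\big)\le R\,(Aq^{-k}+b)\le Rb\,(1+4/\ln N).$$
The claim follows from $k(1-q)=\ln N-2\ln\ln N-O(1)$. ∎

*Proof of the upper bound.* If $b\le K\ln K$, Theorem 1 suffices. Otherwise $N=K$, and we put
$$\tau=\Big\lfloor\frac{b}{K\ln K}\Big\rfloor\ge1,\qquad b'=b-2K\tau,\qquad\rho=(b/\tau)^{1/(b'-\tau)} .$$
Call $p$ *long* if $d_p-r_p\ge2\tau$, and *short* otherwise. Long packets are stored by VV with capacity $b'$ and parameter $\rho$.

For short packets, apply the following rule at the start of step $t$ and after each arrival, as long as it applies. Find the least $d\ge t$ such that more than $K(d-t+1)$ stored short packets have deadline at most $d$, and drop the lightest of these packets. This leaves at most $2K\tau$ short packets.

In slot $\sigma$, let $H_\sigma$ be the larger of the top weight among short packets and the top virtual value among long packets. Send the corresponding packet.

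*Short packets.* Fix $\theta>0$, and call a short packet *heavy* if it weighs at least $\theta$. Call a heavy packet *exposed* if ADV sends it in a slot with $H_\sigma<\theta$. Add each exposed packet to a set $E$ on arrival. Whenever the algorithm sends a heavy packet, delete the member of $E$ that ADV sends last, if there is one.

We claim that in step $t$, for every $s\ge t$,
$$|\{g\in E:s_g\ge s\}|\le|\{p\text{ stored and heavy}:d_p\ge s\}|.\tag{5}$$
Only the drop of a heavy packet $p$ needs checking, and only for $s\le d_p$. In that case all stored short packets with deadline at most $d$ are heavy. By the minimality of $d$, at least $K(d-s+1)$ with deadlines in $[s,d]$ remain after the drop. ADV sends no more than this many packets in steps $s,\dots,d$. Adding (5) for $d+1$ proves (5) for $s$.

By (5), an exposed packet cannot still be in $E$ when ADV sends it. So the number of exposed packets is at most the number of slots with $H_\sigma\ge\theta$. The same bound clearly holds for ADV's other heavy packets. Integrating over $\theta$, ADV's short packets weigh at most $2\sum_\sigma H_\sigma$.

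*Long packets.* Use the slices of Theorem 1, with slots in place of steps. Types (a), (c) and (d) cost at most $(b(\rho-1)+\rho+1)H_\sigma$ per slot, as before.

For type (b), let $\lambda$ be the largest virtual value dropped while $g$ is pending, say in step $t$. Put $\theta=\lambda\rho^{b'-\tau+1}$. The slices of type (b) total at most $\rho\lambda=\tau\theta/b$. Just after the drop, at least $\tau$ stored packets have virtual value at least $\theta$.

We claim that at least $\tau$ slots in steps $[t-\tau,t+\tau)$ have $H_\sigma\ge\theta$. Suppose first that a long packet that arrived by step $t-\tau$ has virtual value at least $\theta$ in step $t$ or later. Virtual values never increase, so the steps $t-\tau,\dots,t-1$ supply these slots. Otherwise, no packet of virtual value at least $\theta$ expires between the drop and step $t+\tau$. Arrivals do not reduce the number of such packets, and each slot reduces it by at most one. So the next $\tau$ slots have $H_\sigma\ge\theta$.

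Charge $\theta/b$ to each of $\tau$ such slots. A slot in step $t'$ is charged only by packets pending in some step of $(t'-\tau,t'+\tau]$. There are at most $b+2K\tau\le2b$ of these, so type (b) costs at most $2H_\sigma$ per slot.

The ratio is therefore at most $b(\rho-1)+\rho+5$. Since $b/\tau\le2K\ln K$ and $b'-\tau\ge b(1-3/\ln K)$, this is at most $\ln K+\ln\ln K+O(1)$. ∎

## 6 Conclusions and Open Problems

Bounded storage and hidden deadlines each allow a constant ratio on their own. Together they force a logarithmic ratio for one queue. For many queues of fixed capacity, they force a polynomial ratio unless the algorithm is randomized.

Three questions remain in the relaxed model. The first is the additive gap of $2$ between Theorems 1 and 2. The second is whether the factor $\log^2m$ in Theorem 3 is needed. The third is the deterministic exponent when the algorithm sees all arrivals of a step before dropping any; Theorem 4 is our only result that needs packets to arrive one at a time. Our results do not change the known bounds for exact deadlines on a link of constant rate.
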